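# Rewrite Laws for STL-based Resiliency Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resilience satisfaction value (ReSV) of Chen, Lin, Smolka and Paoletti assigns to a resiliency specification a set of non-dominated recoverability-durability pairs. Logically equivalent specifications can have different ReSVs. We ask which rewrite rules are *laws*, meaning that they preserve the ReSV whatever is substituted for their variables. We show that no finite set of laws, and no set of laws in boundedly many variables, yields all laws by equational reasoning. Nevertheless, an invalid rule without temporal operators always has a counterexample with at most two pairs per variable occurrence. Recognizing laws is coNP-complete for such rules, and coNEXPTIME-complete when temporal operators with fixed bounds, written in binary, are allowed. If values are frozen after a horizon $H$ and rules may also use $\mathbf F_{[0,H]}$, $\mathbf G_{[0,H]}$ and $\mathbf F_{[H,H]}$, then validity for all $H$ is undecidable, although it is decidable for STL robustness. Finally, when pairs are replaced by Pareto-ordered $d$-tuples, the laws without temporal operators are the same for all $d\ge3$, are strictly fewer than for pairs, and are PSPACE-complete to recognize.

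## 1 Introduction

A rewrite law allows one formula to be replaced by another without changing its value. Tools for Signal Temporal Logic (STL) rely on such laws to simplify specifications and to evaluate *until* recursively. For the robustness semantics [5] this needs little thought, because min and max on the reals obey the rules of a distributive lattice.

Chen et al. [1] introduced STL-based resiliency specifications (SRS) with a two-dimensional semantics, the ReSV. An atom yields a pair that measures how early a system recovers from a violation and how long the recovery lasts. Disjunction keeps the best pairs of its arguments, and conjunction keeps the worst. Suppose, as in an example of [1], that $\psi_1$ has value $\{(2,5)\}$ and $\psi_2$ has value $\{(3,3)\}$. Then $\psi_1\wedge(\psi_1\vee\psi_2)$ has value $\{(2,5),(3,3)\}$, although it is logically equivalent to $\psi_1$. So which rewrites are safe, and can a tool recognize them?

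*Our Contributions.* We answer this question as follows.

- The laws have no equational axiomatization in boundedly many variables (Theorem 2).
- Without temporal operators, two pairs per variable occurrence suffice for a counterexample (Theorem 1), and recognizing laws is coNP-complete. With fixed time bounds in binary, it is coNEXPTIME-complete (Theorem 3).
- For rules that may refer to a horizon after which values are frozen, and to the value at that horizon, validity for every horizon is undecidable (Theorem 4).

The authors of [1] also suggest extending their semantics to more requirements. We show that, under the Pareto order and without temporal operators, a third requirement invalidates some laws and makes the problem PSPACE-complete. Further requirements change nothing (Theorem 5).

## 2 Preliminaries

**Fronts.** A *front* of a poset is a finite antichain. For fronts $A,B$, let
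$$A\wedge B=\min(A\cup B),\qquad A\vee B=\max(A\cup B),$$
where min and max return all minimal and all maximal elements. Both operations are associative, commutative and idempotent.

We write ${\uparrow}A$ for the set of points $z$ with $z\ge a$ for some $a\in A$, and ${\Uparrow}A$ for the version with $z>a$. The sets ${\downarrow}A$ and ${\Downarrow}A$ are dual. The following facts and their duals are immediate.

- **(F1)** $A\wedge B\subseteq A\cup B$. A point $z\in A$ lies in $A\wedge B$ iff $z\notin{\Uparrow}B$.
- **(F2)** ${\uparrow}(A\wedge B)={\uparrow}A\cup{\uparrow}B$, and likewise for ${\Uparrow}$.
- **(F3)** No point of ${\uparrow}A\cup{\uparrow}B$ is strictly below a point of $A\wedge B$. Hence, if $z\in A_j$ for all $j$, then $z\notin\bigvee_j(A_j\wedge B_j)$ iff $z\in{\Uparrow}B_j$ for all $j$.

The space $\mathbb R^d$ carries the coordinatewise (Pareto) order, and *the plane* is $\mathbb R^2$.

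**ReSV semantics [1].** For $z\in\mathbb Z^2$, let $\sigma(z)=\mathrm{sign}(z_1)+\mathrm{sign}(z_2)$. Then $z\succ_{re}z'$ if either $\sigma(z)>\sigma(z')$, or $\sigma(z)=\sigma(z')$ and $z$ Pareto-dominates $z'$. The ReSV $\psi^t$ of an SRS formula $\psi$, on a given discrete-time signal at time $t$, is a non-empty front of $(\mathbb Z^2,\prec_{re})$.

An atom $R_{\alpha,\beta}(\varphi)$, with $\varphi$ an STL formula, $\alpha\ge0$ and $\beta\ge1$, has value $\{(\alpha-t_{rec},\,t_{dur}-\beta)\}$. Here $t_{rec}$ counts the steps from $t$ until $\varphi$ first holds, and $t_{dur}$ counts the further steps until it next fails. Both counts stop at the end of the signal.

The connectives $\wedge,\vee$ act as above, $\neg A=\{-z:z\in A\}$, and
$$(\mathbf F_I\psi)^t=\bigvee_{t'\in t+I}\psi^{t'},\qquad(\mathbf G_I\psi)^t=\bigwedge_{t'\in t+I}\psi^{t'},$$
$$(\psi_1\mathbf U_I\psi_2)^t=\bigvee_{t'\in t+I}\Big(\psi_2^{t'}\wedge\bigwedge_{t\le t''<t'}\psi_1^{t''}\Big).$$
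The last range is printed as $[t,t+t')$ in [1]. We read it as $[t,t')$, in agreement with the Boolean semantics there. None of our lower bounds uses $\mathbf U$. We abbreviate $\mathbf F_{[1,1]}$ to $\mathbf X$.

## 3 Laws of Resiliency Specifications

In this section, we define laws and then determine how they can be axiomatized and recognized.

### 3.1 Schemes and Laws

**Definition 1 (Schemes).** A *Boolean scheme* is built from variables by $\neg,\wedge,\vee$. A *bounded scheme* may also use $\mathbf F_I,\mathbf G_I,\mathbf U_I$ with integer endpoints written in binary. A *horizon scheme* may further use
$$\mathbf F=\mathbf F_{[0,H]},\qquad\mathbf G=\mathbf G_{[0,H]},\qquad\mathbf L=\mathbf F_{[H,H]},$$
where $H$ is a symbol. Schemes are written as trees, without sharing of subterms.

**Definition 2 (Laws).** A *valuation* chooses $H\in\mathbb N$ and, for each variable $x$, fronts $x^0,x^1,\dots$ with $x^t=x^H$ for $t\ge H$. The clauses of Section 2 then give each scheme $s$ values $s^t$. An equation $s\approx s'$ is a *law* if $s^0=s'^0$ under every valuation by non-empty fronts of $(\mathbb Z^2,\prec_{re})$. It is a *$d$-law* if the same holds for $\mathbb Z^d$ with the Pareto order.

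All values are constant from time $H$ on. Thus $\mathbf F$ and $\mathbf G$ range over the whole future, and $\mathbf L$ returns the terminal value. For bounded schemes, Definition 2 describes exactly the safe rewrites of specifications.

**Proposition 1.** *An equation between bounded schemes is a law iff every substitution of SRS formulas for its variables gives two formulas with the same ReSV at time $0$, on every signal long enough to evaluate them.*

The proof is in Appendix B.

**Example 1.** Absorption is not a law, but $x\wedge(x\vee y)\approx x\vee(x\wedge y)$ is. By (F1) and (F3), each side consists of $x$ together with those points of $y$ that are comparable with no point of $x$.

The map $z\mapsto-z$ reverses the order, so negations can be pushed to the variables. Doing so exchanges $\wedge$ and $\vee$, including in the clauses for the temporal operators. Let $s^*$ be the result of this process, with each $\neg x$ then replaced by a new variable $\bar x$. A negation-free equation *holds in* a poset if its sides agree under all valuations by fronts of that poset, empty fronts included.

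**Lemma 1.** *The equation $s\approx s'$ is a law iff $s^*\approx s'^*$ holds in the plane. For $d\ge2$, it is a $d$-law iff $s^*\approx s'^*$ holds in $\mathbb R^d$.*

In particular, the laws are the 2-laws. All lemmas are proved in Appendix A.

**Remark 1 (Comparison with robustness).** For real-valued robustness, the Boolean laws are the finitely axiomatized identities of Kleene lattices [6]. Validity of horizon equations is also decidable. Indeed, two values differ iff some threshold $c$ separates them, and "$s^0\ge c$" is an LTL property of the propositions $x\ge c$ and $-x\ge c$, with $\mathbf L$ read as $\mathbf{FG}$. These two propositions are exclusive if $c>0$ and exhaustive if $c\le0$. Both constraints, and eventual constancy, are expressible in LTL, which is decidable [7].

### 3.2 Counterexamples and Axioms

We list a front of the plane by increasing first coordinate, so that the second coordinate decreases. A *gap* is a pair of consecutive points. A family of fronts is *padded* if distinct points occurring in it differ in both coordinates, and all its fronts share the same first point and the same, different, last point.

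**Lemma 2 (Gap Lemma).** *Let $A,B$ be padded, let $\circ\in\{\wedge,\vee\}$, and let $(p,q)$ be a gap of $A\circ B$. There are a gap of $A$ and a gap of $B$ such that $(p,q)$ is a gap of $A'\circ B'$ for all fronts $A',B'$ having these respective gaps.*

One gap of the result depends on only one gap of each argument. The information needed about a subformula therefore does not grow with its depth.

**Theorem 1 (Two Pairs Suffice).** *Let $s$ be a Boolean scheme in which each of $x_1,\dots,x_n$ occurs once. Let $A_1,\dots,A_n$ be fronts of $(\mathbb Z^2,\prec_{re})$, and let $z\in\mathbb Z^2$. There are sets $C_i\subseteq A_i$ with $|C_i|\le2$ such that, whenever $C_i\subseteq A_i'\subseteq A_i$ for all $i$,*
$$z\in s(A_1',\dots,A_n')\iff z\in s(A_1,\dots,A_n).$$
*Consequently, a Boolean equation that is not a law has a counterexample in which each variable with $k$ occurrences receives at most $2k$ pairs.*

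The Gap Lemma also produces laws. Let $C[\cdot]$ be a negation-free Boolean scheme with one hole. Put $c_{ij}=C[x_i\wedge x_j]$ and $c_{123}=C[x_1\wedge x_2\wedge x_3]$, and consider
$$c_{12}\wedge c_{13}\wedge c_{23}\wedge c_{123}\ \approx\ c_{12}\wedge c_{13}\wedge c_{23}.\tag{$E_C$}$$

**Theorem 2 (No Finite Axiomatization).** *Every equation $E_C$ is a law. For each $n\ge1$, some $E_C$ with $4n+7$ variables cannot be derived in equational logic from the set of all laws, temporal ones included, with at most $n$ variables.*

All theorems are proved in Appendix C.

### 3.3 Recognizing Laws

Our lower bounds use the following device, which turns conditions on a single point into an equation.

**Lemma 3 (Test Lemma).** *Let $P,E,V$ be negation-free schemes, let $k$ be a new variable, and let $d\ge2$. The equation*
$$E\vee(V\wedge k)\vee k\vee(P\wedge k)\ \approx\ E\vee(V\wedge k)\vee k$$
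*fails in $\mathbb R^d$ iff some valuation in $\mathbb R^d$ has a **root**, that is, a point $p\in P^0$ with $p\notin{\downarrow}E^0$ and $p\notin V^0$.*

**Theorem 3 (Fixed Bounds).** *Deciding whether an equation is a law is coNP-complete for Boolean schemes and coNEXPTIME-complete for bounded schemes.*

**Theorem 4 (Arbitrary Horizon).** *Deciding whether an equation between horizon schemes is a law is $\Pi^0_1$-complete, already for schemes built from $\wedge,\vee,\mathbf X,\mathbf F,\mathbf G,\mathbf L$. Hence these laws have no sound and complete effective proof system.*

The contrast with Remark 1 arises because a front can be arbitrarily wide. The proof lays the tape of a Turing machine along the trade-off between recoverability and durability.

### 3.4 More Than Two Requirements

**Theorem 5 (Three or More Requirements).** *The $d$-laws between Boolean schemes are the same for all $d\ge3$. They form a proper subset of the laws between Boolean schemes, and recognizing them is PSPACE-complete.*

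## 4 Case Study

We examine some rules that an SRS monitor might inherit from an STL monitor. De Morgan's rules are safe. So are
$$\mathbf G_I(x\wedge y)\approx\mathbf G_Ix\wedge\mathbf G_Iy\qquad\text{and}\qquad\mathbf F_{[0,a]}\mathbf F_{[0,b]}x\approx\mathbf F_{[0,a+b]}x,$$
since each involves only one of the two semilattice operations. The rules in the table are not safe. Every variable in the table has a singleton value, shown as a pair.

| Rule | Valuation | Left side | Right side |
|---|---|---|---|
| $x\wedge(x\vee y)\approx x$ | $x=(2,5)$, $y=(3,3)$ | $\{(2,5),(3,3)\}$ | $\{(2,5)\}$ |
| $x\wedge(y\vee z)\approx(x\wedge y)\vee(x\wedge z)$ | $x=(1,2)$, $y=(2,1)$, $z=(3,3)$ | $\{(1,2)\}$ | $\{(1,2),(2,1)\}$ |
| $x\mathbf U_{[0,2]}y\approx y\vee(x\wedge\mathbf X(x\mathbf U_{[0,1]}y))$ | $y^0=(1,1)$, $x^0=(1,2)$, $y^1=(2,1)$, $x^1=y^2=(3,3)$ | $\{(1,2),(2,1)\}$ | $\{(1,2)\}$ |

The last row shows that the usual backward recursion for *until* can lose a non-dominated pair. By Proposition 1, each of these rules also fails for actual specifications on an actual signal.

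## 5 Related Work

The ReSV was defined in [1], which relates it to Boolean satisfaction and gives an evaluation algorithm. Later work studies control for single atoms [2] and spatial versions of the semantics [3, 4]. To our knowledge, the equational theory of the ReSV has not been studied.

The antichains of a finite poset carry two natural lattice orders [10]. Our $\vee$ is the join of one, and our $\wedge$ is the meet of the other. By Example 1, the combination is a *Birkhoff system*, a class studied by Harding and Romanowska [9]. Theorem 2 shows that no finite extension of the axioms of that class captures the fronts of the plane. Sound rewrite rules for Pareto selection are known for preference queries [11, 12] and in Pareto algebra [13]. Our results concern the set of all valid rules when minimization and maximization alternate.

Several of our techniques have precedents. The shape of $E_C$ recalls Huhn's 2-distributivity [14]. Theorem 2 uses the standard method of building an algebra that violates a law although its subalgebras with few generators do not. The poset used there is in the spirit of the infinite families of 3-irreducible posets [15]. Encoding a tiling, as in Theorem 4, is the usual route to undecidability in many-dimensional modal logic [18]. The upper bound in Theorem 5 adapts the tableau method for transitive tense logic [17], and the lower bound adapts Ladner's encoding of quantified Boolean formulas [16]. The additional difficulty in our lower bounds is that schemes have neither set intersection nor set difference.

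## 6 Conclusion

We studied which rewrites preserve the ReSV. No finite list of equational rules covers them all. Any proposed rule with fixed time bounds can nevertheless be checked, and the Gap Lemma gives the exact complexity of doing so. For horizon schemes, no checking algorithm exists.

Our results concern rules that must hold under every substitution. They do not settle the equivalence of two particular formulas with fixed atoms. We also leave open whether Theorem 4 remains true without the terminal operator $\mathbf L$.

## A Proof of Lemmas

### Proof of Lemma 1

Suppose that $s\approx s'$ fails in $(\mathbb Z^2,\prec_{re})$. Setting $\bar x=\neg x$ refutes $s^*\approx s'^*$ there. Only finitely many points are involved. For large $M$, the map $z\mapsto z+M\sigma(z)(1,1)$ is an order embedding of these points into the plane.

Conversely, take a counterexample to $s^*\approx s'^*$ in the plane. Replace coordinates by their ranks and translate, so that all points lie in
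$$Q=\{z\in\mathbb Z^2:z_1<0<z_2\}.$$
Add to every front the same new point of $Q$, incomparable with all the others. This adds that point to every value, so the counterexample persists and all fronts are non-empty.

Now give $x$ the value $x^t\cup\neg\bar x^t$ at time $t$. On $Q\cup-Q$ we have $\sigma=0$, and no point of $Q$ is comparable with a point of $-Q$. Hence the new values are fronts, and intersection with $Q$ commutes with $\wedge$ and $\vee$. The new values of $s,s'$ therefore meet $Q$ in the old values of $s^*,s'^*$, which differ.

The argument for $d$-laws is the same, without $\sigma$. ∎

### Proof of Lemma 2

By the symmetry $z\mapsto-z$, assume $\circ=\vee$. Let $K=\{z:z_1\ge p_1,\ z_2\ge q_2\}$. For a finite set $S$,
$$S\cap K=\{p,q\}\ \Longrightarrow\ (p,q)\text{ is a gap of }\max S.\tag{G}$$
Indeed, $p$ and $q$ are maximal because $K$ is upward closed, and a maximal point between them would lie in $K$.

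The converse of (G) holds if distinct points of $S$ differ in both coordinates. Any $z\in S\cap K$ lies weakly below a maximal point in $K$, which must be $p$ or $q$. If $z\le p$, then $z_1=p_1$, so $z=p$. If $z\le q$, then $z_2=q_2$, so $z=q$.

Thus $(A\cup B)\cap K=\{p,q\}$. Let $a$ be the last point of $A$ with $a_1\le p_1$, and let $a'$ be its successor. Both exist by padding. Since $a_1'>p_1$, either $a'=q$ or $a'\notin K$, and in both cases $a_2'\le q_2$.

Let $A'$ be any front with the gap $(a,a')$. Its points before $a$ have first coordinate less than $p_1$. Its points after $a'$ have second coordinate less than $q_2$. Hence
$$A'\cap K=\{a,a'\}\cap K=A\cap K.$$
Choose the gap of $B$ in the same way. Then $(A'\cup B')\cap K=\{p,q\}$, and (G) applies. ∎

### Proof of Lemma 3

Let $R$ be the right side, and evaluate everything at time 0.

If $R\vee(P\wedge k)\ne R$, then some $p\in P\wedge k$ lies outside
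$${\downarrow}R={\downarrow}E\cup{\downarrow}(V\wedge k)\cup{\downarrow}k.$$
So $p\notin k$, and therefore $p\in P$ and $p\notin{\Uparrow}k$. If $p$ were in $V$, it would be in $V\wedge k$. Hence $p$ is a root.

Conversely, let $p$ be a root. Passing to ranks, assume that all coordinates are integers. Put $k=\{p+e_i-e_j:i\ne j\}$, where the $e_i$ are the unit vectors. Then $k\cup\{p\}$ is an antichain, and ${\Uparrow}p\subseteq{\Uparrow}k$. So $p\in P\wedge k$. Since $p\notin V$, no point of $V\wedge k$ lies in ${\uparrow}p$. Thus $p\notin{\downarrow}R$, and $p$ belongs to the left side only. ∎

## B Proof of Propositions

### Proof of Proposition 1

Bounded schemes inspect only the times up to some $N$. The ReSVs of substituted formulas at these times extend to a valuation, which proves one direction.

For the other, take a counterexample. By the proof of Lemma 1, we may assume that all its points have $\sigma=0$. We realize it on a sufficiently long signal, using a separate component for each predicate below.

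For each variable $x$, time $j\le N$ and point $z\in x^j$, choose $\alpha\ge\max(0,z_1)$ and $\beta\ge\max(1,1-z_2)$. Take a predicate that, starting at time $j$, is false for $\alpha-z_1$ steps, true for $\beta+z_2$ steps, and then false. The corresponding atom $\rho_{x,j,z}$ has value $\{z\}$ at time $j$.

For $-1\le j\le N$, let $g_j=R_{1,1}(q_j)$, where the predicate $q_j$ holds exactly at times $\le j$. The value of $g_j$ has $\sigma>0$ at times $t\le j$, and $\sigma=-2$ at times $j<t\le N$. Substitute for $x$ the formula
$$\bigvee_{j=0}^N\Big(g_j\wedge\neg g_{j-1}\wedge\bigvee_{z\in x^j}\rho_{x,j,z}\Big).$$
At time $t\le N$, disjunct $t$ has value $x^t$, and all points of the other disjuncts have $\sigma<0$. So the formula has value $x^t$. ∎

## C Proof of Theorems

Any finite family of fronts in the plane can be padded. First apply $z\mapsto z+\varepsilon(z_1+z_2)(1,1)$ for small $\varepsilon>0$. On the finitely many points concerned, this is an order embedding that separates coordinates. Then add to every front two *sentinels*, one far to the upper left and one far to the lower right. This only adds the sentinels to the value of each negation-free scheme.

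### C.1 Proof of Theorem 1

Push negations to the variables, replacing $A_i$ by $\neg A_i$ where necessary. Embed all the points, including $z$, in the plane as in Lemma 1, and pad.

Choose the gap $(p,q)$ of the value of $s$ with $p_1\le z_1<q_1$. A front with this gap contains $z$ iff $z=p$. Apply Lemma 2 from the top of $s$ down to its leaves. This selects one gap in each $A_i$. Let $C_i$ consist of the endpoints of that gap other than sentinels.

If $C_i\subseteq A_i'\subseteq A_i$, then the padded $A_i'$ still has the selected gap. By induction, every subscheme keeps its selected gap. Hence the membership of $z$ is unchanged.

For the last statement, take a counterexample and a point $z$ that belongs to exactly one side. Treat all variable occurrences as distinct, and apply the first statement to both sides. Give each variable the union of the sets $C_i$ of its occurrences, or one point of its old value if that union is empty. ∎

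### C.2 Proof of Theorem 2

**The equations are laws.** By Lemma 1, we may work with padded fronts in the plane. Let $z\in c_{123}$, and choose a gap of $c_{123}$ with endpoint $z$. Apply Lemma 2 along the path to the hole. This gives a gap $(a,a')$ of $x_1\wedge x_2\wedge x_3$ such that $z\in C[A']$ for every front $A'$ with that gap.

Choose $i<j$ with $a,a'\in x_i\cup x_j$. By the duals of (G) and its converse, $(a,a')$ is also a gap of $x_i\wedge x_j$. So $z\in c_{ij}$. Thus $c_{123}\subseteq c_{12}\cup c_{13}\cup c_{23}$, which gives $E_C$.

**A poset in which one of them fails.** Let $N=4n+4$. The poset $\mathcal P$ has a *ladder* $\ell_1,\dots,\ell_N$, with $\ell_i<\ell_j$ iff $j\ge i+2$. It has five further points $a,a^+,b,b^+,o$, whose only relations are
$$a<a^+,\qquad\ell_1<a^+,\qquad b<b^+,\qquad o<b^+,\qquad o<\ell_{N-1}.$$
Let $C$ apply the following operations to its hole, in this order:
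$$\vee y_1,\quad\wedge y_3,\ \vee y_4,\quad\wedge y_5,\ \vee y_6,\quad\dots,\quad\wedge y_{N-1},\ \vee y_N,\quad\vee y_0.$$
Then $E_C$ has $N+3=4n+7$ variables. Put $y_i=\{\ell_i\}$ for $i\ge1$, $y_0=\{o\}$, and
$$x_1=\{a,\ell_4,b^+\},\qquad x_2=\{a^+,\ell_2,b^+\},\qquad x_3=\{a^+,\ell_4,b\}.$$
The ladder points of the intermediate values are as follows.

| Case | Value in the hole | After $\vee y_1$ | After $\vee y_4$ |
|---|---|---|---|
| 123 | $a,\ell_2,b$ | $\ell_1,\ell_2$ | $\ell_4$ |
| 12 | $a,\ell_2,b^+$ | $\ell_1,\ell_2$ | $\ell_4$ |
| 13 | $a,\ell_4,b$ | $\ell_4$ | $\ell_3,\ell_4$ |
| 23 | $a^+,\ell_2,b$ | $\ell_2$ | $\ell_3,\ell_4$ |

For even $j\ge4$, the two operations $\wedge y_{j+1},\vee y_{j+2}$ send $\{\ell_j\}$ to $\{\ell_{j+1},\ell_{j+2}\}$, and send $\{\ell_{j-1},\ell_j\}$ to $\{\ell_{j+2}\}$. The points outside the ladder do not change. Since $4\mid N$, after $\vee y_N$ the point $\ell_{N-1}$ is present exactly in cases 13 and 23.

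In the last operation, $o$ is therefore removed by $\ell_{N-1}$ in cases 13 and 23, and by $b^+$ in case 12. It survives in case 123. As $o$ is minimal in $\mathcal P$, it belongs to the left side of $E_C$ and not to the right.

**Deleting a ladder point gives a subposet of the plane.** Delete $\ell_k$, where $2\le k\le N-2$. The ladder splits into a lower and an upper part, and the lower part lies entirely below the upper.

On either part, consider the two linear orders given by the keys
$$i+\tfrac32[i\text{ even}]\qquad\text{and}\qquad i+\tfrac32[i\text{ odd}].$$
They disagree exactly on consecutive points, so their intersection is the ladder order. Call them $D,D'$ on the lower part and $U',U$ on the upper part, respectively. Then $D$ starts with $\ell_1$, and $U$ ends with $\ell_{N-1}$. The order of $\mathcal P\setminus\{\ell_k\}$ is the intersection of the two linear orders
$$a,\ \ell_1,\ a^+,\ D\setminus\ell_1,\ U\setminus\ell_{N-1},\ o,\ \ell_{N-1},\ b,\ b^+$$
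and
$$b,\ o,\ b^+,\ D',\ U',\ a,\ a^+.$$
Positions in these two lists embed it in the plane.

**Conclusion.** Let $\mathcal A$ be the algebra of fronts of the disjoint union of $\mathcal P$ and its order dual. Negation exchanges the two copies, and temporal operators act as they do on constant sequences. The equation $E_C$ fails in $\mathcal A$.

Let $s\approx s'$ be a law with at most $n$ variables, evaluated in $\mathcal A$. The part of $s$ in $\mathcal P$ is the value of $s^*$ at the fronts $x\cap\mathcal P$ and $(\neg x)\cap\mathcal P$. There are at most $2n$ such fronts, each containing at most two ladder points. They therefore omit one of the $4n+1$ points $\ell_2,\dots,\ell_{N-2}$.

By the embedding above and Lemma 1, $s$ and $s'$ agree on $\mathcal P$. The same argument for $\neg s\approx\neg s'$ gives agreement on the other copy. So $\mathcal A$ satisfies every law with at most $n$ variables, and hence all their equational consequences. ∎

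### C.3 Proof of Theorem 3

**Upper bounds.** By Theorem 1 and Lemma 1, if a Boolean equation $s\approx s'$ of size $n$ is not a law, then $s^*\approx s'^*$ has a counterexample in the plane with $O(n)$ points. Passing to ranks makes the coordinates $O(n)$. Such a counterexample can be guessed and checked in polynomial time.

A bounded equation unfolds into a Boolean equation in independent variables $x^t$. An operator with upper bound $b$ multiplies the size by $O((b+1)^2)$, so the unfolding has exponential size. This gives membership in coNEXPTIME.

**Boolean lower bound.** Given a CNF, take a variable $x_\lambda$ for each literal $\lambda$. With $u$ ranging over propositions and $C$ over clauses, put
$$P=w,\qquad E=\bigvee_u(w\wedge x_u\wedge x_{\bar u}),\qquad V=\bigwedge_C\Big(w\vee\bigvee_{\lambda\in C}x_\lambda\Big).$$

Let $p$ be a root. By (F1)–(F3), $p\in{\Uparrow}x_u\cup{\Uparrow}x_{\bar u}$ for every $u$, and each clause has a literal $\lambda$ with $p\in{\Downarrow}x_\lambda$. A front cannot have points both above and below $p$. So $\{\lambda:p\in{\Downarrow}x_\lambda\}$ is consistent and meets every clause.

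Conversely, given a satisfying assignment, let $w=\{(0,0)\}$. Let $x_\lambda$ be $\{(1,1)\}$ for true literals and $\{(-1,-1)\}$ for false ones. Then $(0,0)$ is a root. By Lemmas 1 and 3, the test equation is a law iff the CNF is unsatisfiable.

**Bounded lower bound.** A *periodic clause* $C$ consists of a set of pairs $(\lambda,\delta)$ and a bound $N_C$, with numbers in binary. It requires that, for each $0\le t\le N_C$, one of its literals $\lambda$ holds at position $t+\delta$.

Satisfiability of sets of periodic clauses is NEXPTIME-hard by the Cook–Levin construction. Write an exponential computation tableau row after row, with separators and row length $M$. The window constraints are translates of clauses with offsets $0,1,2,M,M+1,M+2$. The initial blanks form one range, and the input and a fixed accepting cell are individual positions.

Let $N\ge1$ bound all positions used. Put $W=\mathbf F_{[0,N]}w$, $P=\mathbf F_{[N,N]}w$, and
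$$E=\mathbf F_{[0,N-1]}w\ \vee\ \mathbf F_{[N+1,2N]}w\ \vee\ \bigvee_u\mathbf F_{[0,N]}(W\wedge x_u\wedge x_{\bar u}),$$
$$V=\bigwedge_C\mathbf G_{[0,N_C]}\Big(W\vee\bigvee_{(\lambda,\delta)\in C}\mathbf F_{[\delta,\delta]}x_\lambda\Big).$$
A root $p$ lies in $w^N$ and is strictly below no point of $w^0,\dots,w^{2N}$. Hence $p\in W^t$ for every $t\le N$. Both directions of the Boolean argument now apply at each position. ∎

### C.4 Proof of Theorem 4

Counterexamples are finite objects and can be enumerated, so the problem is in $\Pi_1^0$. Given a deterministic Turing machine $\mathcal M$, we construct $P,E,V$ that have a root in the plane iff $\mathcal M$ halts on the blank tape. Lemmas 1 and 3 then give the theorem.

**Step 1: Colours.** Assume that $\mathcal M$ uses cells $0,1,\dots$, starts at cell 0, and does not move in its first step. Let $S_t(i)$ be the content of cell $i$ at time $t$, including the state if the head is there. Let $S_t(-1)$ be an end marker $\#$. For $t\ge1$, all cells $i\ge t$ are blank. Until the machine halts, a fixed function $f$ satisfies
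$$S_{t+1}(i)=f\big(S_t(i-1),S_t(i),S_t(i+1)\big).$$

A *colour* is either the symbol $\dagger$ or a tuple consisting of three cell contents (left, middle, right), an index in $\mathbb Z_3$, and a flag *new* or *old*. For $0\le i\le t$, let $\tau(i,t)$ have contents $S_t(i-1),S_t(i),S_t(i+1)$ and index $i\bmod3$, and let it be new iff $i=t$. We define three constraints.

- Diag contains $\dagger$ and the new tuples whose middle and right contents are blank.
- Ver contains the pairs of tuples $(c,c')$ such that $c'$ is old, has the index of $c$, has as its middle content $f$ applied to the contents of $c$, and has left content $\#$ if $c$ does. It also contains $(c,\dagger)$ whenever $c=\dagger$ or the middle content of $c$ contains no non-halting state.
- Hor is the reflexive and symmetric closure of the set of *forward pairs*. These are the pairs of tuples $(c,c')$ such that $c$ is old, the index of $c'$ is that of $c$ plus one, and the left and middle contents of $c'$ are the middle and right contents of $c$.

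*Claim 1. Suppose that $\mathcal M$ has not halted at time $t$. Let $c_0,\dots,c_{t+1}$ be colours with $c_{t+1}\in\mathrm{Diag}$, and with $(\tau(i,t),c_i)\in\mathrm{Ver}$ and $(c_i,c_{i+1})\in\mathrm{Hor}$ for all $i\le t$. Then $c_i=\tau(i,t+1)$ for all $i$.*

At the head position, Ver excludes $\dagger$. Since Hor relates $\dagger$ only to itself, no $c_i$ is $\dagger$. Ver and Diag now determine all middle contents, all flags, and the indices of $c_0,\dots,c_t$.

Each $(c_i,c_{i+1})$ is a forward pair. For $i<t$ this follows from the indices, and for $i=t$ from the flags. Forward pairs determine the last index and the remaining contents, apart from the two outermost. These are $\#$ and blank, by Ver and Diag. This proves the claim.

**Step 2: The schemes.** The variables are $w,w',w'',u,u',l,l',y,y'$, and $x_c$ for each colour $c$. Put
$$W=\mathbf Lw,\quad A=\mathbf Lw',\quad B=\mathbf Lw'',\quad\Theta=u\vee u',\quad\Lambda=l\wedge l',$$
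$$\mathrm{lo}[s]=(s\vee\Theta)\wedge\Lambda,\qquad\mathrm{hi}[s]=(s\vee\Theta)\wedge\mathbf X\Lambda.$$
The values of $W,A,B$ do not depend on time.

Relative to a point $p$, say that $s$ *misses* at time $t$ if $s^t\cap{\uparrow}p=\emptyset$, and *hits* if $s^t\cap{\Uparrow}p\ne\emptyset$. We require that $u\wedge l'$, $u'\wedge l$ and $\mathrm{lo}[A]$ hit at all times. We require that the following schemes miss at all times.

- **(R0)** $l$, $l'$, $u\wedge l$ and $u'\wedge l'$.
- **(R1)** $\mathrm{lo}[A\vee(B\wedge\mathbf X\Lambda)\vee(y'\wedge\bigwedge_{c\ne\dagger}x_c)]$.
- **(R2)** $\mathrm{hi}[B\wedge(A\vee\mathbf X\Theta)\wedge x_\dagger]$.
- **(R3)** $\mathrm{lo}[\mathbf F(A\wedge\bigwedge_cx_c)]$.
- **(R4)** $\mathrm{lo}[\mathbf G(A\vee(y\wedge x_c)\vee\mathbf X(y\wedge x_{c'}))]$, for each $(c,c')\notin\mathrm{Ver}$.
- **(R5)** $\mathrm{hi}[\mathbf G(B\vee(y'\wedge x_c)\vee(y'\wedge x_{c'}))]$, for each $(c,c')\notin\mathrm{Hor}$.
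- **(R6)** $\mathbf X\,\mathrm{lo}[A\wedge\bigwedge_{c\in\mathrm{Diag}}x_c]$.

Finally, $s_0=\mathrm{lo}[A\wedge x_{\tau(0,0)}]$ must miss at time 0.

Let $P=W$. Let $E$ be the disjunction of $s_0$ and of $\mathbf Fs$ for all $s$ in (R0)–(R6). Let $V$ be the conjunction of $\mathbf G(W\vee s)$ over the three schemes $s$ required to hit. By (F2) and (F3), a point $p\in W$ is a root iff all the requirements hold.

**Step 3: A root implies halting.** Let $p$ be a root, and define
$$\Phi_t={\uparrow}p\setminus({\Downarrow}\Theta^t\cup{\Uparrow}\Lambda^t),\qquad\Psi_t={\uparrow}p\setminus({\Downarrow}\Theta^t\cup{\Uparrow}\Lambda^{t+1}).$$
By (F1), if $\mathrm{lo}[s]$ misses at time $t$, then $s^t\cap\Phi_t=\emptyset$. The same holds for $\mathrm{hi}[s]$ and $\Psi_t$. By (R0), $\Lambda^t$ is disjoint from ${\uparrow}p$, and $\Theta^t\cap{\uparrow}p\subseteq{\Uparrow}\Lambda^t$. In particular, $\Theta^t$ is disjoint from $\Phi_t$.

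*Claim 2. If $b\in{\uparrow}p\setminus{\Uparrow}\Lambda^t$, $a\le b$ and $a\notin{\Downarrow}\Theta^t$, then $a\in\Phi_t$.*

Only $a\ge p$ needs proof. The hitting requirements and (R0) give points $v\in u^t$ and $v'\in u'^t$ in ${\uparrow}p$, and points $m\in l^t$ and $m'\in l'^t$ outside ${\uparrow}p$, such that
$$m<v,\qquad m'<v',\qquad m\not\le v',\qquad m'\not\le v.$$
Exchanging the two coordinates if necessary, assume $m_2>v_2'$. Then $m_2>p_2$, so $m_1<p_1$. Also $m_2'\le v_2'<m_2\le v_2$, so $m_1'>v_1\ge p_1$, and hence $m_2'<p_2$.

Since $b\ge p$ is above neither $m$ nor $m'$, we get
$$a_2\le b_2<m_2\le v_2\qquad\text{and}\qquad a_1\le b_1<m_1'\le v_1'.$$
Since $a$ is below neither $v$ nor $v'$, we conclude that $a_1>v_1\ge p_1$ and $a_2>v_2'\ge p_2$. This proves the claim.

Say that a point *shows* $c$ at time $t$ if it lies in ${\Uparrow}x_c^t$. This property passes to larger points. By (F3), a point of ${\Downarrow}(y\wedge x_c)^t$ or ${\Downarrow}(y'\wedge x_c)^t$ does not show $c$ at time $t$. Hence (R3)–(R6) and (F3) give the following, for all $t\ge i$.

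- A point of $A\cap\Phi_i$ shows some colour at time $t$. If $i\ge1$, it shows a colour of Diag at time $i$.
- If a point of $A\cap\Phi_i$ shows $c$ at time $t$ and $c'$ at time $t+1$, then $(c,c')\in\mathrm{Ver}$.
- If a point of $B\cap\Psi_i$ shows both $c$ and $c'$ at time $t$, then $(c,c')\in\mathrm{Hor}$.

Suppose that $\mathcal M$ never halts. From here on, subscripts on $a$ and $b$ index points. By induction on $t$, we construct
$$a_0<b_0>a_1<b_1>\dots>a_t$$
with $a_i\in A\cap\Phi_i$ and $b_i\in B\cap\Psi_i$, such that each $a_i$ shows $\tau(i,t)$ at time $t$.

For $t=0$, take $a_0\in\mathrm{lo}[A]^0\cap{\Uparrow}p$. It belongs to neither $\Lambda^0$ nor $\Theta^0$, so it lies in $A\cap\Phi_0$. It shows $\tau(0,0)$ because $s_0$ misses.

For the induction step, $a_t$ shows $\tau(t,t)\ne\dagger$ at time $t$. So (R1) gives a point $b_t>a_t$ in $B\wedge\Lambda^{t+1}$. This point lies in ${\uparrow}p$, hence in $B$. It is outside ${\Uparrow}\Lambda^{t+1}$, and it is outside ${\Downarrow}\Theta^t$ because $a_t$ is. Thus $b_t\in B\cap\Psi_t$.

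The point $b_t$ also shows $\tau(t,t)$ at time $t$, so it does not show $\dagger$. Then (R2) gives a point $a_{t+1}<b_t$ in $A\vee\Theta^{t+1}$. By Claim 2, it lies in $\Phi_{t+1}$, and hence in $A$.

Choose colours shown by $a_0,\dots,a_{t+1}$ at time $t+1$, with the last one in Diag. Each $b_i$ shows the colours of both $a_i$ and $a_{i+1}$. The chosen colours therefore satisfy the hypotheses of Claim 1, which completes the induction.

Now $a_H$ shows $\tau(H,H)$ at time $H$. It does so at time $H+1$ too, because the valuation is frozen. This puts $(\tau(H,H),\tau(H,H))$ in Ver, which is impossible because $\tau(H,H)$ is new.

**Step 4: Halting implies a root.** Let $\mathcal M$ reach a halting state at time $H-1$. Put $\gamma(i,t)=\tau(i,t)$ for $t<H$, and $\gamma(i,t)=\dagger$ for $t\ge H$. This colouring satisfies Ver and Hor, and $\gamma(i,i)\in\mathrm{Diag}$ for $i\ge1$.

Let $K=H+2$, $e=(\frac13,\frac13)$, $p=(-K,-K)$, and
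$$a_i=(i,-i)\quad(0\le i\le H),\qquad b_i=(i+1,-i)\quad(0\le i<H).$$
At all times, set $w=\{p\}$, $w'=\{a_i\}_i$, $w''=\{b_i\}_i$, $y=\{a_i+e\}_i$ and $y'=\{b_i+e\}_i$. For $t\le H$, set
$$x_c^t=\{a_i-e:\ i\le t,\ \gamma(i,t)=c\},$$
$$u^t=\{(t-\tfrac14,\,K)\},\qquad u'^t=\{(K,\,-t-\tfrac14)\},$$
$$l^t=\{(-K-1,\,\tfrac54-t)\},\qquad l'^t=\{(t+\tfrac14,\,-K-1)\}.$$

The points of $l^t$ and $l'^t$ lie outside ${\uparrow}p$. The point of $u^t$ is above that of $l^t$ but not that of $l'^t$, and symmetrically for $u'^t$. This gives (R0) and the first two hitting requirements.

In fact, every point ever used by $u$ is above every point ever used by $l$, and likewise for $u'$ and $l'$. Hence
$$\mathrm{lo}[s]^t\cap{\uparrow}p=s^t\cap\Phi_t,\qquad\mathrm{hi}[s]^t\cap{\uparrow}p=s^t\cap\Psi_t.$$
Among the points used by the valuation, $\Phi_t$ contains exactly $a_t$ and, if $t\ge1$, $b_{t-1}$. For $t<H$, $\Psi_t$ contains exactly $a_t$ and $b_t$. Also $\Psi_H=\Phi_H$. In particular, $\mathrm{lo}[A]$ hits.

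It remains to exclude these points from the bracketed schemes, for each $t\le H$.

- **(R1).** For $t<H$, the only $b_i$ in $B\wedge\Lambda^{t+1}$ is $b_t$, and it removes $a_t$. For $t=H$, the last disjunct contains $b_{H-1}+e$, which removes both $a_H$ and $b_{H-1}$.
- **(R2).** For $t<H$, the only $a_i$ in $A\vee\Theta^{t+1}$ is $a_{t+1}$, and it removes $b_t$. For $t=H$, the point $a_H-e\in x_\dagger^H$ removes both $a_H$ and $b_{H-1}$.
- **(R3), (R6) and $s_0$.** No $b_i$ occurs, and $a_t-e$ removes $a_t$ at every relevant time.
- **(R4).** No $b_i$ occurs. At each time $t'\ge t$, the point $a_t+e$ shows only $\gamma(t,t')$. Since $\gamma$ satisfies Ver, this point belongs to one of the last two disjuncts, and it removes $a_t$.
- **(R5).** No $a_i$ occurs. At any time, $b_i+e$ shows only colours of columns $i$ and $i+1$. Any two such colours are related by Hor. So $b_i+e$ belongs to one of the last two disjuncts, and it removes $b_i$.

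Thus $p$ is a root. ∎

### C.5 Proof of Theorem 5

By Lemma 1, it suffices to treat negation-free equations. We use the theorem of Trotter and Moore [8] that a finite poset whose cover graph is a tree has dimension at most three, and therefore embeds in $\mathbb Z^3$.

**Proper inclusion.** The plane embeds in $\mathbb R^d$, so every $d$-law is a law. In $\mathbb Z^3$, let $e_1,e_2,e_3$ be the unit vectors, and put
$$y=\{0\},\qquad x_i=\{2e_i-(1,1,1)\}\cup\{e_j:j\ne i\},\qquad C[\cdot]=[\cdot]\vee y.$$
The origin belongs to $c_{123}$, but to no $c_{ij}$, because the third unit vector survives in $x_i\wedge x_j$. No point used is below the origin, so $E_C$ fails.

**Independence of $d$ and the upper bound.** Let $S$ be the set of subschemes of $s$ and $s'$, and let $D$ be their largest depth, with variables at depth 0. A *type* is a triple $(M,\mathit{Up},\mathit{Dn})$ of subsets of $S$ such that:

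- $M$ is non-empty and disjoint from $\mathit{Up}\cup\mathit{Dn}$.
- A subscheme $r_1\wedge r_2$ is in $M$ iff $\{r_1,r_2\}$ meets $M$ and does not meet $\mathit{Dn}$.
- A subscheme $r_1\vee r_2$ is in $M$ iff $\{r_1,r_2\}$ meets $M$ and does not meet $\mathit{Up}$.

Write $(M,\mathit{Up},\mathit{Dn})<(M',\mathit{Up}',\mathit{Dn}')$ if $M'\cup\mathit{Up}'\subseteq\mathit{Up}$ and $M\cup\mathit{Dn}\subseteq\mathit{Dn}'$. This relation is transitive. It strictly shrinks $\mathit{Up}$, so chains have at most $|S|$ steps.

Consider rooted trees labelled by types, in which each child has a larger or a smaller label than its parent. The *rank* of a node is the number of maximal monotone runs on the path to it from the top node. A *witness tree* is such a tree with the following properties.

- The top label has exactly one of $s,s'$ in its set $M$.
- Each node of rank less than $D$ has, for each $r\in\mathit{Up}$, one larger child whose set $M$ contains $r$. It likewise has one smaller child for each $r\in\mathit{Dn}$.
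- There are no other nodes.

A counterexample in any poset yields a witness tree. Label a point $z$ by the three sets of subschemes $r$ with $z\in r$, $z\in{\Downarrow}r$ and $z\in{\Uparrow}r$. Start from a point that distinguishes $s$ from $s'$, and repeatedly choose the required witnesses.

Conversely, given a witness tree, orient its edges according to the labels and take the transitive closure. This gives a poset whose cover graph is the tree, and on which the labels strictly increase. Assign to each variable $x$ the nodes with $x\in M$. This set is an antichain, because $M\cap\mathit{Up}=\emptyset$.

Two comparable nodes are each reached from their last common ancestor by a monotone path. Their ranks therefore differ by at most one.

We claim that a node of rank at most $D-j$ belongs to a subscheme $r$ of depth at most $j$ iff $r\in M$. For $j=0$ this is the definition. For $j\ge1$, the induction hypothesis applies to the node and to all nodes comparable with it, and the node has all its required children. So, for each immediate subscheme $r_i$ of $r$, the node lies in ${\Uparrow}r_i$ iff $r_i\in\mathit{Dn}$, and in ${\Downarrow}r_i$ iff $r_i\in\mathit{Up}$. The conditions on types complete the induction.

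The top node therefore distinguishes $s$ from $s'$, and [8] gives a counterexample in $\mathbb Z^3$. So, for every $d\ge3$, the equation fails in $\mathbb R^d$ iff a witness tree exists. Witness trees have depth at most $D|S|$ and branching at most $2|S|$. A depth-first search decides their existence in polynomial space.

**Lower bound: the construction.** Take a quantified Boolean formula $Q_1v_1\cdots Q_mv_m\,\phi$, with $\phi$ in CNF and without tautological clauses. Let $(\sqcap_j,\sqcup_j,<_j)$ mean $(\wedge,\vee,<)$ for odd $j$ and $(\vee,\wedge,>)$ for even $j$.

The variables are $w$ and $n_j,y_j,f_j,g_{j,0},g_{j,1}$ for $1\le j\le m$. For $0\le j\le m$, let
$$\mathcal K_j=\{f_i:i\ge j\}\cup\{g_{i,b}:i>j\}.$$
For $j\ge1$, let $K_j$ be the $\sqcap_j$ of the variables in $\mathcal K_j$, and put
$$N_{j,b}=n_j\sqcap_jg_{j,b}\sqcap_jK_j.$$
Let $\mathcal N_j=\{N_{j,0},N_{j,1}\}$ if $Q_j=\forall$, and $\mathcal N_j=\{N_{j,0}\sqcup_jN_{j,1}\}$ if $Q_j=\exists$.

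The following sequences of schemes are *forbidden*.

- The sequences $(n_1,\dots,n_{j-1},\,n_j\sqcap_jN)$, for $1\le j<m$ and $N\in\mathcal N_{j+1}$.
- For each clause, the sequence $(D_1,\dots,D_m)$ in which $D_j=N_{j,b}$ if $v_j$ occurs in the clause and the value $b$ falsifies its literal, and $D_j=n_j$ if $v_j$ does not occur.

For a sequence $(D_1,\dots,D_k)$, define
$$T_k=D_k,\qquad T_j=\big(D_j\sqcup_j(y_j\sqcap_jT_{j+1})\big)\sqcap_jK_j\quad(j<k).$$
Let $P=w$ and $V=\bigwedge_{N\in\mathcal N_1}(w\vee N)$. Let $E$ be the disjunction of the variables in $\mathcal K_0$ and the schemes $T_1$ of all forbidden sequences. These schemes have polynomial size. By Lemma 3, it remains to show that they have a root in $\mathbb R^3$ iff the formula is true.

**A root implies truth.** Let $p$ be a root. A *play* is a sequence $p<_1z_1<_2z_2\cdots<_kz_k$ in which each $z_j$ belongs to $n_j$ and lies outside ${\uparrow}g\cup{\downarrow}g$ for every $g\in\mathcal K_j$.

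No play matches a forbidden sequence, in the sense that $z_j\in D_j$ for all $j$. Suppose that one did. Then $z_k\in T_k$. If $z_{j+1}\in T_{j+1}$, then $z_{j+1}<_jz_j$ and (F3) show that no point of $y_j\sqcap_jT_{j+1}$ is $>_jz_j$. As $z_j$ is also incomparable with every point of $K_j$, we get $z_j\in T_j$. Hence $p<z_1\in T_1$, contradicting $p\notin{\downarrow}E$.

Now consider a play of length $j-1<m$ that ends in $z$, and let $N\in\mathcal N_j$. There is a point $z'\in N$ with $z<_jz'$. For $j=1$, this follows from $p\notin V$. For $j>1$, the play would otherwise match a forbidden sequence of the first kind.

The point $z$ is not $\le_j$ any point of a variable in $\mathcal K_{j-1}$, so neither is $z'$. Since $z'$ belongs to some $N_{j,b}$, it must belong to $n_j$. It is also not $>_j$ any point of a variable in $\mathcal K_j$. So $z'$ extends the play, and we record the value $b$ for $v_j$.

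Every play can thus be extended with both values at a universal quantifier, and with some value at an existential one. The values recorded along a complete play falsify no clause. Hence the formula is true.

**Truth implies a root.** Take a winning strategy tree with top node $p$, and put $w=\{p\}$. Let $n_j$ be its set of nodes at level $j$. Each such node carries a value for $v_j$, and we declare it to be $>_j$ its parent.

For each node $z$ at level $j\ge1$, carrying the value $b$, add three points, also said to have level $j$:
$$\hat y(z)>_jz,\qquad\hat f(z)<_j\hat y(z),\qquad\hat g(z)<_jz.$$
Put them in $y_j$, $f_j$ and $g_{j,1-b}$, respectively. The resulting poset has a tree as its cover graph, so it embeds in $\mathbb Z^3$.

The point $\hat f(z)$ is comparable only with $\hat y(z)$, and $\hat g(z)$ only with $z$ and $\hat y(z)$. Points belonging to distinct nodes are comparable only if those nodes are adjacent. Hence all variables denote fronts, and a node of level $j$ belongs to $N_{j,b}$ iff it carries $b$.

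Every node of level $j-1$ has a child in each $N\in\mathcal N_j$. It follows that $p\notin V$ and, since the strategy wins, that no branch matches a forbidden sequence.

Fix a forbidden sequence. By downward induction, $T_j$ contains only points of level at least $j$, and it contains no point $\hat y(z)$, because $\hat f(z)$ removes it. Moreover, for $j<k$, a node $z$ of level $j$ belongs to $T_j$ only if $z\in D_j$ and some child of $z$ belongs to $T_{j+1}$. Without such a child, $\hat y(z)$ belongs to $y_j\sqcap_jT_{j+1}$ and removes $z$.

A node of level 1 in $T_1$ would therefore start a matching branch. The only points strictly above $p$ are the nodes $z$ of level 1 and their points $\hat y(z)$. Thus $p\notin{\downarrow}E$, and $p$ is a root. ∎
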